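# MAPS WITH PRESCRIBED VERTICAL TANGENT VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous map from $\mathbb R^n$ to a separable Banach space $Y$, and let $V_f(x)$ be the cone of vertical vectors in the Clarke tangent cone to its graph at $(x,f(x))$. By a formula of Yen and Yao, this cone is trivial wherever $f$ is upper Lipschitz-like. It is shown that, for $n\ge 3$, every measurable field $K$ of closed convex cones in $Y$ coincides almost everywhere with $V_f$ for some continuous $f$. The map can be taken Hölder if $\dim Y<\infty$. If $K$ satisfies a necessary semicontinuity condition, one can also arrange that, at every point, $V_f(x)$ lies between $K(x)$ and the intersection of $K(x)$ with a half-space. For $n\le2$, in contrast, $\dim V_f(x)\le n-1$ almost everywhere.

*Mathematics Subject Classification:* 49J53, 49J52, 26B35.

*Key words and phrases:* Graph, Clarke tangent cone, Vertical tangent vector, Hölder map, Lusin-type theorem.

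## 1. Introduction

Let $F:X\rightrightarrows Y$ be a multifunction between normed spaces, and give $X\times Y$ the sum norm. The Clarke tangent cone $C_{\operatorname{gph}F}(z_0)$ at a point $z_0=(x_0,y_0)$ of the graph consists of the vectors $w$ with

$$\lim_{t\to0^+,\ \operatorname{gph}F\ni z\to z_0}\frac{\operatorname{dist}(z+tw,\operatorname{gph}F)}{t}=0;$$

see [2, 5]. Its intersection with $\{0\}\times Y$ is denoted by $\operatorname{Vert}(C_{\operatorname{gph}F}(z_0))$. Improving a result of Dien and Yen [6], Yen and Yao [10, Theorem 3.2] proved that

$$\operatorname{Vert}\big(C_{\operatorname{gph}F}(z_0)\big)=\{0\}\times\overline{\operatorname{cone}}\,\big(F(x_0)-y_0\big)\tag{1.1}$$

if $F$ has convex values, is lower semicontinuous at $x_0$, and is upper Lipschitz-like (calm) at $z_0$. They suggested that the last assumption is the weakest possible for the inclusion "$\subset$", and noted that (1.1) fails for $\sqrt{|x|}$ at the origin.

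We ask what takes the place of (1.1) when that assumption is dropped. It is enough to look at $F(x)=\{f(x)\}$ with $f:\mathbb R^n\to Y$ continuous. The other two assumptions then hold automatically. Put

$$\Delta_f(x,v)=\min_{x'\in\mathbb R^n}\big(|x'-x|+\|f(x')-f(x)-v\|\big),\qquad \kappa_f(x,v)=\limsup_{x'\to x,\ t\to0^+}\frac{\Delta_f(x',tv)}{t},\tag{1.2}$$

where $x'=x$ is allowed in the upper limit. The vertical Clarke tangent vectors at $(x,f(x))$ are the pairs $(0,v)$ with $v$ in

$$V_f(x)=\{v\in Y:\kappa_f(x,v)=0\},$$

and (1.1) says that $V_f(x)=\{0\}$.

Throughout, $Y\ne\{0\}$ is a separable Banach space. Our main result, Theorem 4.1, shows that for $n\ge3$ the function $\kappa_f$ can be prescribed almost everywhere, subject only to its obvious properties, and can be prescribed on a half-space of vectors at every point. It has the following consequences for $n\geq 3$.

* Every measurable field of closed convex cones in $Y$ equals $V_f$ almost everywhere for some continuous $f$.
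* If $\dim Y<\infty$, the sets on which (1.1) holds for continuous maps are exactly the $F_\sigma$ sets. In particular, (1.1) can fail at every point.
* If $\dim Y<\infty$, these maps can be taken Hölder. Any given order below one is available once $n$ is large enough.

For $n\le2$ we prove that $\dim V_f(x)\le n-1$ almost everywhere. Thus, when $\dim Y\ge2$, the first statement holds if and only if $n\ge3$.

Prescribing a derivative outside a small set is the subject of Lusin-type theorems such as [1]. Lipschitz functions with large prescribed Clarke subdifferentials are constructed in [4], and Sect. 4 follows the same general pattern of closed upper bounds and open lower bounds. For Lipschitz maps, however, $V_f$ is always trivial. One of our tools is an open map that raises dimension. Such maps are classical [8, 9], but those results give no rate of openness, so we construct what we need directly. The planar argument of Sect. 2 adapts the path-lifting proof that Lipschitz quotient maps of the plane have finite fibres [3, Proposition 4.3]. For $n=1$ and $Y=\mathbb R$, the almost everywhere estimate is essentially contained in [7, Proposition 2.8].

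Sect. 2 gives the restrictions that $V_f$ must satisfy. Sect. 3 constructs maps for which $V_f$ is as large as possible. Sect. 4 reduces their cones to prescribed ones by changes of variables.

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. A *half-space* is a set $\{q\le0\}$ with $0\ne q\in Y^*$, and $q^+=\max\{q,0\}$. The dimension of a cone is that of its linear span. Measure means Lebesgue measure.

## 2. Upper Estimates for the Cone of Vertical Vectors

**Definition 2.1.**

(1) A function $\beta$ on $\mathbb R^n\times Y$ is a *gauge* if it is upper semicontinuous in $x$, sublinear in $v$, and $0\le\beta(x,v)\le\|v\|$. A gauge is 1-Lipschitz in $v$.

(2) A continuous map $g:\mathbb R^k\to\mathbb R^n$ is *linearly open* if for each bounded set $\Omega$ there are $\ell,r>0$ with the following property. For $x\in\Omega$ and $y\in B(g(x),r)$ there is $x'$ with $g(x')=y$ and $|x'-x|\le\ell|y-g(x)|$.

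(3) A continuous map $f:\mathbb R^n\to Y$ is *steep* if $V_f(x)\cup(-V_f(x))=Y$ for every $x$, and $V_f(x)=Y$ for almost every $x$.

A closed convex cone $H$ with $H\cup(-H)=Y$ is either $Y$ or a half-space. Indeed, if $H\subset\{q\le0\}$ with $q\ne0$, then $\{q<0\}$ misses $-H$ and so lies in $H$.

**Proposition 2.2.** *Let $f:\mathbb R^n\to Y$ be continuous.*

(i) *$\kappa_f$ is a gauge.*

(ii) *For every nonempty open set $U$ and every $v\in Y$, the number $\sup_U\kappa_f(\cdot,v)$ is lower semicontinuous in $f$ with respect to uniform convergence.*

(iii) *If $g$ is linearly open, then $V_f(g(x))\subset V_{f\circ g}(x)$. Equality holds if $g$ is a locally bi-Lipschitz homeomorphism. If $\pi$ is a bounded linear map on $Y$, then $\pi V_f(x)\subset V_{\pi f}(x)$.*

(iv) *Let $q\in Y^*$. Every nonempty open set contains a point $\xi$ such that, for some $C$ and all $x$ near $\xi$,*

$$q(v)\le C|x-\xi|+\|q\|\,\|f(x)-f(\xi)-v\|\qquad\forall v\in Y.\tag{2.1}$$

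*At such a point $V_f(\xi)\subset\{q\le0\}$.*

*Proof.* A minimizer $x'$ for $\Delta_f(x,v)$ satisfies $|x'-x|\le\Delta_f(x,v)\le\|v\|$. In particular, $\kappa_f(x,\cdot)$ depends only on the values of $f$ near $x$. The triangle inequality gives

$$\Delta_f(x,v+w)\le\Delta_f(x,v)+\Delta_f(x',w).\tag{2.2}$$

(i) Subadditivity follows from (2.2). The other properties are immediate.

(ii) Suppose that $B(x,t\|v\|)\subset U$. By (2.2), the Lipschitz function $u\mapsto\Delta_f(x,uv)$ has derivative at most $\sup_U\kappa_f(\cdot,v)$ almost everywhere on $[0,t]$. Together with (1.2), this gives

$$\sup_U\kappa_f(\cdot,v)=\sup\big\{\Delta_f(x,tv)/t:\ t>0,\ B(x,t\|v\|)\subset U\big\}.$$

Each quotient on the right is continuous in $f$.

(iii) For $x$ in a bounded set and small $v$, we have $\Delta_{f\circ g}(x,v)\le\max\{1,\ell\}\Delta_f(g(x),v)$. For a homeomorphism, apply this to $g^{-1}$ as well. Also, $\Delta_{\pi f}(x,\pi v)\le\max\{1,\|\pi\|\}\Delta_f(x,v)$.

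(iv) Maximize $q(f(x))-C|x-x_0|$ over a ball centered at $x_0$ and contained in the given set. For large $C$ the maximum is attained at an interior point $\xi$. Then $q(f(x)-f(\xi))\le C|x-\xi|$ near $\xi$, which gives (2.1). Hence $q(v)\le\max\{C,\|q\|\}\kappa_f(\xi,v)$. ∎

**Lemma 2.3.** *Let $\phi:\mathbb R^n\to\mathbb R^k$ be continuous, let $P\subset\operatorname{int}V_\phi(x_0)$ be compact, and let $\varepsilon>0$. There is $r>0$ such that, for all $x\in B(x_0,r)$ and $v\in P$, some $\varepsilon$-Lipschitz curve $\gamma:[0,r]\to\mathbb R^n$ satisfies $\gamma(0)=x$ and $\phi(\gamma(t))=\phi(x)+tv$.*

We call $\gamma$ a *$v$-lift* from $x$.

*Proof.* We may assume that $\varepsilon\le1$ and $P':=P+B(0,\varepsilon)\subset V_\phi(x_0)$. The quotient $\Delta_\phi(x,hw)/h$ is 1-Lipschitz in $w$. By compactness, there is $r>0$ such that it is at most $\varepsilon$ for $x\in B(x_0,2r)$, $w\in P'$ and $0<h\le r$.

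Let $h=r/N$ and $x^0=x$. We choose $x^1,\dots,x^N$ with

$$|x^{j}-x^{j-1}|\le\varepsilon h,\qquad|\phi(x^j)-\phi(x)-jhv|\le\varepsilon h.$$

Given $x^j$, the vector $w=(\phi(x)+(j+1)hv-\phi(x^j))/h$ lies in $P'$, and we take for $x^{j+1}$ a minimizer for $\Delta_\phi(x^j,hw)$. Interpolate linearly and apply the Arzelà–Ascoli theorem as $N\to\infty$. ∎

**Lemma 2.4.** *Let $\phi:\mathbb R^2\to\mathbb R^2$ be continuous and $\operatorname{int}V_\phi(x_0)\ne\emptyset$. Then there are $r>0$ and $N$ such that $\phi$ takes each value at most $N$ times on $B(x_0,r)$.*

*Proof.* Choose pairwise linearly independent $v_1,v_2,v_3\in\operatorname{int}V_\phi(x_0)$. Let $r$ be given by Lemma 2.3 for these vectors and $\varepsilon=1$. For small $\eta>0$, the sets $S_i=(0,r]v_i\cup B(rv_i,\eta)$ are pairwise disjoint and miss $0$. Cover $B(x_0,2r)$ by $L$ discs on each of which the oscillation of $\phi$ is at most $\eta$.

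Suppose that $\phi=y$ at more than $2L^3$ points of $B(x_0,r)$, and choose the three lifts from each of them. Then there are three such points $x_1,x_2,x_3$ whose $v_i$-lifts end in a common disc, for each $i$. Let $Z_i$ be the union of that disc and the three $v_i$-lifts without their initial points. Since $\phi(Z_i)\subset y+S_i$, the sets $Z_i$ are pairwise disjoint and contain no $x_j$. Each $Z_i$ and each $Z_i\cup\{x_j\}$ is path connected.

Take an arc from $x_1$ to $x_2$ in $Z_i\cup\{x_1,x_2\}$. Take another arc in $Z_i\cup\{x_3\}$ from $x_3$ to the first one, stopped when it meets it. We obtain a point of $Z_i$ joined to $x_1,x_2,x_3$ by three otherwise disjoint arcs. Doing this for $i=1,2,3$ embeds the complete bipartite graph $K_{3,3}$ in the plane, which is impossible. ∎

**Theorem 2.5.** *Let $f:\mathbb R^n\to Y$ be continuous.*

(i) *If $n\le2$, then $\dim V_f(x)\le n$ for every $x$, and $\dim V_f(x)\le n-1$ for almost every $x$.*

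(ii) *If $f$ is Hölder of order $\alpha\in(0,1)$, then $\dim V_f(x)\le1+(n-1)/\alpha$ for every $x$.*

*Proof.* Fix a countable subset of $Y^*$ that separates points. If $\dim V_f(x)\ge k$, then some $k$ of its members form a map $\pi:Y\to\mathbb R^k$ for which $V_{\pi f}(x)$ has nonempty interior. There are countably many such $\pi$. So it suffices to study the points where $\operatorname{int}V_\phi\ne\emptyset$, for $\phi:\mathbb R^n\to\mathbb R^k$.

(i) Let $n=2$ and $k=3$, and suppose that $0\ne v\in\operatorname{int}V_\phi(x_0)$. Let $\pi_v$ be the orthogonal projection onto $v^\perp$. Then $V_{\pi_v\phi}(x_0)$ has nonempty interior, while $\pi_v\phi$ is constant on a $v$-lift from $x_0$. That lift is injective, which contradicts Lemma 2.4.

Let $n=k=2$. It suffices to show, for each disc $P=B(v,\rho)$ with rational data, that $\{x:P\subset\operatorname{int}V_\phi(x)\}$ is null. Fix a point $x_0$ of this set, take $r$ and $N$ from Lemma 2.4, and let $E$ be the part of the set in $B(x_0,r/2)$.

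Fix $\varepsilon>0$. Let $E_t$ consist of the points of $E$ from which every $w\in P$ has an $\varepsilon$-Lipschitz lift on $[0,t]$. By Lemma 2.3, $E_t$ increases to $E$ as $t\downarrow0$. For $t\le1$, cover $\phi(E)$ by at most $Ct^{-2}$ discs $B(y,\rho t)$, with $C$ independent of $t$ and $\varepsilon$. If $x\in E_t$ and $\phi(x)\in B(y,\rho t)$, then $v+(y-\phi(x))/t\in P$. So, for small $t$, the point $x$ is within $\varepsilon t$ of $\phi^{-1}(y+tv)\cap B(x_0,r)$. Hence the outer measure of $E_t$, and therefore of $E$, is at most $4CN\varepsilon^2$. Thus $E$ is null.

For $n=1$, apply the case $n=2$ to $(x,x')\mapsto(f(x),f(x'))$. Its cone at $(x,x')$ contains $V_f(x)\times V_f(x')$. Both assertions follow, the second by Fubini's theorem.

(ii) Let $k\ge2$, and let $P\subset\operatorname{int}V_\phi(x_0)$ be a ball with center $v\ne0$. Apply Lemma 2.3 with $\varepsilon=1$. Then $\phi(B(x_0,r))$ contains $\phi(x_0)+rP$. Every point of $B(x_0,r)$ starts a nonconstant curve on which $\pi_v\phi$ is constant. This curve meets a hyperplane on which some coordinate has a fixed rational value. Thus $\pi_v\phi$ maps a countable union of hyperplanes onto a set with interior in $v^\perp$. Comparing Hausdorff dimensions gives $k-1\le(n-1)/\alpha$. ∎

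## 3. Steep Maps

By Proposition 2.2(iv), the equality $V_f(x)=Y$ cannot hold at every point. We now show that for $n\ge3$ it can hold almost everywhere, with a half-space at each remaining point.

**Proposition 3.1.** *Let $p,d,s$ be positive integers and $0<\alpha<s/(s+d)$. There is a map $g:\mathbb R^{2sp+1}\to(\mathbb R^p)^d$ which is Hölder of order $\alpha$ and linearly open, and which is steep if $d=1$.*

The map is a lacunary series whose coefficients depend on one variable $t$. Each coefficient decreases most of the time, which gives the later terms a growing range. It is restored during short windows. In such a window the later terms have been transferred to twin variables, so the term being restored can be adjusted without disturbing them.

*Proof.* *Step 1. Parameters.* Let $B$ be the closed unit ball of $\mathbb R^p$. Apply $u\mapsto\operatorname{dist}(u,2\mathbb Z)$ to each coordinate, and then a bi-Lipschitz homeomorphism of $[0,1]^p$ onto $B$. This gives, for some $\Lambda\ge1$, a $\Lambda$-Lipschitz map $\sigma:\mathbb R^p\to B$ that sends each closed unit lattice cube bijectively onto $B$, with $\Lambda$-Lipschitz inverse.

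Fix $\gamma$ with $1+d/s<\gamma<1/\alpha$, and put

$$\delta_j=2^{-j^3},\quad\lambda_j=2^{\gamma j^3},\quad T_j=2^{-j}\delta_{j+d},\quad\tau_j=2^{-j-1}T_j,\quad N_j=j^4,\quad\omega_j=\frac{6N_j}{\tau_j}.$$

Since $\log_2\omega_j=(j+d)^3+O(j)$, there is $J\ge3$ such that, for $j\ge J$,

$$2\Lambda\omega_j\le\lambda_j,\qquad\omega_j2^{-N_j}\le\frac12,\qquad6\Lambda^2\frac{\omega_j}{\lambda_j}\sum_{1\le l\le j-s}\delta_l\lambda_l\le1.\tag{3.1}$$

For the last inequality, note that the binary logarithm of its left side is at most $3(d-(\gamma-1)s)j^2+O(j)$. From now on, $j,l\ge J$ and $0\le t\le t^*:=\delta_{J+d}/4$.

*Step 2. Coefficients.* A *$j$-period* is an interval $[t_1,t_1+T_j)$ with $t_1\in T_j\mathbb Z$. Let $Q_j'$ be the union of the intervals $[t_1,t_1+\tau_j)$, let $Q_j''=Q_j'+\tau_j$, and put $Q_j=Q_j'\cup Q_j''$. The set $Q_j$ has density $2^{-j}$. The numbers $T_j,\tau_j$ are powers of two and $T_{j+1}\le\tau_j$. So $Q_j'$ and $Q_j''$ are unions of $l$-periods for every $l>j$.

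The complement $R_j$ of $\bigcup_{l>j}Q_l$ is $T_{j+1}$-periodic, with density $r_j\ge1/2$. Let $\chi_j'$ and $\chi_j''$ be the indicator functions of $Q_j'\cap R_j$ and $Q_j''\cap R_j$, divided by $r_j\tau_j$. Both are at most $2/\tau_j$ and have integral one over each $j$-period. Define

$$w_\mu(t)=2\delta_\mu+4t\quad(J\le\mu<J+d),\qquad w_{j+d}(t)=\delta_{j+d}\Big(2+\frac t{T_j}-\int_0^t\chi_j''\Big),$$

and $A_j=w_j-w_{j+d}$. Then $\delta_j\le w_j\le3\delta_j$, $\ \dot w_{j+d}=2^j-\delta_{j+d}\chi_j''$, and $\dot w_j\le2^{j-1}$. Hence

$$\delta_{j+d}\le A_j\le3\delta_j,\qquad\dot A_j\le-2^{j-1}+A_j\chi_j''.\tag{3.2}$$

Here and below, relations involving derivatives hold almost everywhere.

Let $\iota_j(t)\in\{0,1\}$ be the parity of the number of indices $l$ with $J\le l<j$ and $t\in Q_l$. It is constant on each $j$-period. Consider a $j$-period with left end $t_1\ge0$ on which $\iota_j=i$. If $t_1=0$, or if $\iota_j=i$ on the preceding period, put $\theta_{j,i}=1$ there. Otherwise put

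$$\theta_{j,i}(t)=\Big(\int_{t_1}^t\chi_j'\Big)^{N_j}.$$

In both cases put $\theta_{j,1-i}=1-\theta_{j,i}$. These functions are Lipschitz, and

$$\theta_{j,i}(t)=0\quad\text{if } t\notin Q_j'\text{ and } i\ne\iota_j(t).\tag{3.3}$$

Set $a_{j,i}=A_j\theta_{j,i}$. We claim that

$$\dot a_{j,i}\le-2^{j-1}\theta_{j,i}+\begin{cases}\omega_ja_{j,i}+\frac12&\text{if } t\in Q_j\cap R_j\text{ and } i=\iota_j(t),\\0&\text{otherwise.}\end{cases}\tag{3.4}$$

In the second case, $\dot\theta_{j,i}\le0$ and $\theta_{j,i}\chi_j''=0$, so (3.2) suffices. In the first case, use $u^{N-1}\le2u^N+2^{1-N}$ for $u\in[0,1]$. It gives

$$A_j\dot\theta_{j,i}\le\frac{4N_j}{\tau_j}\big(a_{j,i}+2^{-N_j}\big).$$

Together with $a_{j,i}\chi_j''\le2a_{j,i}/\tau_j$, (3.1) and (3.2), this proves (3.4).

*Step 3. The map.* Write $x\in\mathbb R^{2sp}$ as a family of blocks $x_{j,i}\in\mathbb R^p$, where $i\in\{0,1\}$ and $j$ is read modulo $s$. Put $\sigma_{j,i}(x)=\sigma(\lambda_jx_{j,i})$. For $J\le\mu<J+d$, let $I_\mu$ be the set of pairs $(j,i)$ with $j\equiv\mu\pmod d$, and let $I_\mu^k$ consist of those with $j\le k$. Define $g=(g_\mu)$ on $\mathbb R^{2sp}\times(0,t^*)$ by

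$$g_\mu(x,t)=\sum_{I_\mu}a_{j,i}(t)\,\sigma_{j,i}(x).$$

We have $|\dot A_j|\le2^{2j+3}\le\delta_j\omega_j$ and $A_j|\dot\theta_{j,i}|\le\delta_j\omega_j$. So the term $(j,i)$ is bounded by $3\delta_j$ and has Lipschitz constant $O(\delta_j\lambda_j)$. Its Hölder seminorm of order $\alpha$ is therefore $O(\delta_j\lambda_j^\alpha)$. This is summable because $\gamma\alpha<1$, so $g$ is Hölder of order $\alpha$.

*Step 4. A lifting property.* Let $0<t_0<t_0+u<t^*$, $x_0\in\mathbb R^{2sp}$ and $v=(v_\mu)$. Suppose that, for some $k_0$,

$$\langle\nu,v_\mu\rangle\le2+\sum_{I_\mu^{k_0}}2^{j-1}\theta_{j,i}(t)\big(1-\langle\nu,\sigma_{j,i}(x)\rangle\big)\tag{3.5}$$

for all $\mu$, all unit vectors $\nu\in\mathbb R^p$, and all $(x,t)\in B(x_0,u)\times[t_0,t_0+u]$. We show that

$$g(x_1,t_0+u)=g(x_0,t_0)+uv\quad\text{for some } x_1\in B(x_0,u).\tag{3.6}$$

Fix $k\ge\max\{k_0,J+d\}$. The summands in (3.5) are nonnegative, so (3.5) also holds with $k$ in place of $k_0$. Let $g_\mu^k$ be the partial sum over $I_\mu^k$, and put

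$$\rho_\mu=w_\mu-\sum_{I_\mu^k}a_{j,i}.$$

By telescoping, $\rho_\mu$ is one of $w_{k+1},\dots,w_{k+d}$, and $|g_\mu-g_\mu^k|\le\rho_\mu$. Define the Lipschitz functions

$$e_\mu(x,t)=g_\mu(x_0,t_0)+(t-t_0)v_\mu-g_\mu^k(x,t),\qquad\nu_\mu=\frac{e_\mu}{\max\{|e_\mu|,\rho_\mu\}}\in B.$$

We construct a curve $x(t)$ with $x(t_0)=x_0$. The $(k+1)$-periods divide $[t_0,t_0+u]$ into finitely many intervals. On each of them the set $\{l\le k:t\in Q_l\}$ is constant. If this set is empty, keep $x(t)$ fixed.

Otherwise let $j$ be its largest element, let $i=\iota_j(t)$, and call $(j,i)$ the *active pair*. Let $I_{\mu'}$ contain this pair. Move only the block $x_{j,i}$, inside one closed cube of the lattice $\lambda_j^{-1}\mathbb Z^p$. On that cube $b=\sigma_{j,i}(x)\in B$ is a bi-Lipschitz coordinate. Let it solve

$$\dot b=\omega_j(\nu_{\mu'}-b).\tag{3.7}$$

The right side is Lipschitz in $(b,t)$ and directed towards a point of $B$. So the solution exists on the whole interval and stays in $B$. By (3.1), $|\dot x|\le2\Lambda\omega_j/\lambda_j\le1$.

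This motion also changes $\sigma_{l,i}$ for the other indices $l\equiv j\pmod s$. If $j<l\le k$, then $t\notin Q_l$ and $\iota_l(t)=1-i$, so $a_{l,i}=0$ by (3.3). The indices $l\le j-s$ are controlled by (3.1). Thus, on every interval,

$$\sum a_{l,i'}\,\Big|\frac d{dt}\sigma_{l,i'}(x(t))\Big|\le1,\tag{3.8}$$

where the sum is over all pairs with $l\le k$ other than the active one.

At almost every time at which $|e_\mu|>\rho_\mu$ along the curve, $\nu=\nu_\mu$ is a unit vector and

$$\frac d{dt}\big(|e_\mu|-\rho_\mu\big)=\langle\nu,v_\mu\rangle-4+\sum_{I_\mu^k}\dot a_{l,i'}\big(1-\langle\nu,\sigma_{l,i'}\rangle\big)-\sum_{I_\mu^k}a_{l,i'}\Big\langle\nu,\frac d{dt}\sigma_{l,i'}\Big\rangle.$$

Among the pairs with $l\le k$, only the active one can fall under the first case of (3.4). If it belongs to $I_\mu^k$, its motion contributes $-\omega_ja_{j,i}(1-\langle\nu,b\rangle)$ by (3.7). This offsets the term $\omega_ja_{j,i}$ in (3.4). The term $\frac12$ in (3.4) contributes at most $1$. Using (3.8) and (3.5), we obtain

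$$\frac d{dt}\big(|e_\mu|-\rho_\mu\big)\le\langle\nu,v_\mu\rangle-2-\sum_{I_\mu^k}2^{l-1}\theta_{l,i'}\big(1-\langle\nu,\sigma_{l,i'}\rangle\big)\le0.$$

Since $|e_\mu|\le\rho_\mu$ at $t_0$, this inequality persists. The end point $x^k\in B(x_0,u)$ of the curve therefore satisfies

$$|g_\mu(x^k,t_0+u)-g_\mu(x_0,t_0)-uv_\mu|\le6\delta_k$$

for all $\mu$. A cluster point of $(x^k)$ gives (3.6).

*Step 5. Conclusions.* Condition (3.5) always holds when $|v|=1$. So every $y$ with $u:=|y-g(x_0,t_0)|<t^*-t_0$ is attained within distance $2u$ of $(x_0,t_0)$.

Now let $d=1$ and fix $z=(x,t)$. Put $b_j=\sum_i\theta_{j,i}(t)\sigma_{j,i}(x)\in B$. The sum in (3.5) is a partial sum of

$$S(\nu)=\sum_j2^{j-1}\big(1-\langle\nu,b_j\rangle\big).$$

If $S(\nu)<\infty$, then $b_j\to\nu$. So this happens for at most one unit vector $\nu_0$. Let $v$ satisfy $\langle\nu_0,v\rangle\le0$, or let $v$ be arbitrary if there is no $\nu_0$. Let $M>0$.

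For each unit vector $\nu$, the inequality (3.5) for $Mv$ holds strictly at $z$ once $k_0$ is large. By compactness of the sphere and continuity, a single $k_0$ works for all $\nu$ and all points near $z$. Then (3.6) gives $\Delta_g(z',uMv)\le2u$ for $z'$ near $z$ and small $u$. Thus $\kappa_g(z,v)\le2/M$ for every $M$, and $v\in V_g(z)$.

If $\nu_0$ exists, then $\max_i|\sigma_{j,i}(x)|\to1$. By the periodicity and bi-Lipschitz properties of $\sigma$, the part of a fixed cube on which $\max_i|\sigma_{j,i}|>1-\varepsilon$ has measure $O(\varepsilon)$, uniformly in $j$. By Fatou's lemma, the points at which $\nu_0$ exists form a null set.

Finally, reparametrize $t$ by a Lipschitz diffeomorphism of $\mathbb R$ onto $(0,t^*)$. In view of Proposition 2.2(iii), the resulting map has all the required properties. ∎

For $n\ge3$ and $m\ge1$, put

$$\alpha(n,m)=\max\Big\{\frac1{4m+4},\ \frac s{s+1}\Big\},\qquad s=\Big\lfloor\frac{n-1}{2m}\Big\rfloor.$$

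**Theorem 3.2.** *If $n\ge3$, there is a steep map from $\mathbb R^n$ to $Y$. If $\dim Y=m<\infty$, it can be chosen Hölder of any given order $\alpha\in(0,\alpha(n,m))$.*

*Proof.* Adding variables on which a map does not depend preserves steepness.

Let $Y=\mathbb R^m$; the choice of norm is immaterial. If $s\ge1$, Proposition 3.1 with $p=m$ and $d=1$ gives every order below $s/(s+1)$. The same proposition gives a steep map $h:\mathbb R^{2m+1}\to\mathbb R^m$ of any order below $1/2$, and a linearly open map $g:\mathbb R^3\to\mathbb R^{2m+1}$ of any order below $1/(2m+2)$. By Fubini's theorem, there is $c$ such that $V_h(g(x)+c)=\mathbb R^m$ for almost every $x$. By Proposition 2.2(iii), the map $x\mapsto h(g(x)+c)$ is steep.

For general $Y$, take a linearly open map $(G,y):\mathbb R^3\to\mathbb R^3\times\mathbb R$, and put $y_j=y\circ G^{j-1}$ for $j\ge1$. The map $(y_1,\dots,y_j,G^j)$ is a composition of linearly open maps, and all $y_l$ with $l>j$ are functions of $G^j$. So there is $\ell_j>0$ with the following property. From any point of $B(0,j)$ one can change $y_j$ by any sufficiently small amount $\eta$, keeping every other $y_l$ fixed, by moving a distance at most $\ell_j|\eta|$.

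Let $(e_j)$ run through a countable dense subset of the unit sphere of $Y$, taking each value infinitely often. Put

$$\zeta_j(x)=\operatorname{dist}\big(j2^j\ell_j\,y_j(x)+c_j,\ 2\mathbb Z\big),\qquad f=\sum_{j\ge1}2^{-j}\zeta_je_j.$$

Choose $c_j$ so that $0<\zeta_j<1$ almost everywhere. Only countably many values of $c_j$ fail to do this.

Let $|x|<j$. If $\zeta_j(x)<1$, changing only $y_j$ shows that $\kappa_f(x,e_j)\le1/j$. If $\zeta_j(x)>0$, then likewise $\kappa_f(x,-e_j)\le1/j$. Hence, for each value $e$ of the sequence, $V_f(x)$ contains $e$ or $-e$. For almost every $x$ it contains both. Since $V_f(x)$ is a closed cone, $f$ is steep. ∎

## 4. Exact Realization

By Proposition 2.2(i), the field $V_f$ is always the zero set of a gauge. The main theorem is a converse.

**Theorem 4.1.** *Let $n\ge3$ and let $\beta$ be a gauge on $\mathbb R^n\times Y$. There are a continuous map $f:\mathbb R^n\to Y$ and sets $H(x)$, each a half-space or the whole of $Y$, such that:*

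(i) *$\kappa_f(x,v)\ge\beta(x,v)$ for all $x$ and $v$, with equality whenever $v\in H(x)$;*

(ii) *$H(x)=Y$ outside a meagre set of measure zero.*

*In particular, the cones $K(x)=\{v:\beta(x,v)=0\}$ satisfy*

$$K(x)\cap H(x)\subset V_f(x)\subset K(x)\qquad\forall x\in\mathbb R^n.\tag{4.1}$$

*If $\dim Y=m<\infty$, then $f$ can be chosen Hölder of any given order $\alpha\in(0,\alpha(n,m))$.*

The proof uses the fact that a steep map has at most one linear restriction on $V_f$ at any point. A local dilation can strengthen that restriction to a chosen size without creating others.

**Lemma 4.2.** *Let $f$ be steep, let $W\subset\mathbb R^n$ be open and nonempty, and let $D_0\subset Y$ be finite. Let $q\in Y^*$ with $0<\|q\|\le1$, and let $\eta>0$. There is a bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^n$, with Lipschitz constant at most $1+\eta$, such that the steep map $\tilde f=f\circ\Phi$ satisfies $\sup\|\tilde f-f\|\le\eta$ and:*

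(a) *$\kappa_{\tilde f}(\xi,\cdot)\ge q$ for some $\xi\in W$;*

(b) *for every $x$ and every $v\in D_0$, either $\kappa_{\tilde f}(x,v)=\kappa_f(x,v)$, or $x\in W$ and $\kappa_{\tilde f}(x,v)\le q^+(v)+\eta$.*

*Proof.* Take $\xi\in W$ and $C$ from Proposition 2.2(iv). Since $f$ is steep, $V_f(\xi)=\{q\le0\}$.

For $M\ge1$, define $\kappa^M$ by (1.2) with $M|x'-x|$ in place of $|x'-x|$. It is a gauge, and

$$\kappa^M\le\kappa^{M'}\le(M'/M)\,\kappa^M\qquad(1\le M\le M').\tag{4.2}$$

The sublinear function $\kappa^M(\xi,\cdot)$ vanishes on $\{q\le0\}$. It is therefore invariant under translations by $\ker q$, and equals $c(M)q^+$ for some number $c(M)$. By (4.2), $c$ is continuous. By (2.1), $c(M)\ge1$ when $M\ge\max\{1,C\}$.

If $c(1)\ge1$, take the identity for $\Phi$. Otherwise choose $M$ with $c(M)=1$. Choose $r>0$ such that $B(\xi,r)\subset W$, the oscillation of $f$ on this ball is at most $\eta$, and

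$$\kappa^M(x,v)\le q^+(v)+\eta\qquad\forall x\in B(\xi,r),\ \forall v\in D_0.$$

Let $\varphi$ be the continuous function equal to $u/M$ on $[0,\varepsilon r]$, affine on $[\varepsilon r,r]$, and equal to $u$ for $u\ge r$. Put $\Phi(\xi+w)=\xi+\varphi(|w|)w/|w|$ and $\Phi(\xi)=\xi$. For small $\varepsilon>0$, both $\varphi'(u)$ and $\varphi(u)/u$ lie in $[1/M,1+\eta]$. So $\Phi$ is $(1+\eta)$-Lipschitz and $\Phi^{-1}$ is $M$-Lipschitz.

It follows that $\kappa_{\tilde f}(x,v)\le\kappa^M(\Phi(x),v)$. Equality holds at $\xi$, because $\Phi$ is a homothety of ratio $1/M$ near $\xi$. This gives (a). The map $\Phi$ preserves $B(\xi,r)$ and is the identity outside it. This gives (b) and the uniform estimate. Finally, $\tilde f$ is steep by Proposition 2.2(iii), since bi-Lipschitz maps preserve null sets. ∎

*Proof of Theorem 4.1.* Let $D$ be a countable dense $\mathbb Q$-linear subspace of $Y$, written as an increasing union of finite sets $D_l$. Enumerate as $(U_l,v_l,c_l)$, $l\ge1$, all triples consisting of an open ball with rational data, a vector of $D$, and a positive rational number.

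Start with a steep map $f_0$ from Theorem 3.2 and with $\mathcal P_0=\emptyset$. We construct steep maps $f_l$, numbers $\varepsilon_l>0$, and increasing finite families $\mathcal P_l$ of triples $(E,v,c)$, where $E$ is a closed ball. They will satisfy

$$\max\{\beta(x,v),\kappa_{f_l}(x,v)\}<c\qquad\forall(E,v,c)\in\mathcal P_l,\ \forall x\in E.\tag{4.3}$$

Stage $l$ has two parts.

*A lower bound.* If $\sup_{U_l}\beta(\cdot,v_l)\le c_l$, put $f_l=f_{l-1}$ and $\varepsilon_l=1$. Otherwise choose $x_l\in U_l$ with $\beta(x_l,v_l)>c_l$. The Hahn–Banach theorem gives $q\in Y^*$ with

$$q^+\le\beta(x_l,\cdot),\qquad q(v_l)=\beta(x_l,v_l).$$

In particular, $0<\|q\|\le1$. Let $W$ be obtained from $U_l$ by removing those balls of $\mathcal P_{l-1}$ that do not contain $x_l$. Choose $0<\eta\le2^{-l}\min\{1,\varepsilon_1,\dots,\varepsilon_{l-1}\}$ so small that $\beta(x_l,v)+\eta<c$ whenever $(E,v,c)\in\mathcal P_{l-1}$ and $x_l\in E$.

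Apply Lemma 4.2 to $f_{l-1}$, taking for $D_0$ the vectors that occur in $\mathcal P_{l-1}$. Call the result $f_l$. By (b), the inequalities (4.3) hold for all the old triples. By (a),

$$\sup_{U_l}\kappa_{f_l}(\cdot,v_l)>c_l.\tag{4.4}$$

By Proposition 2.2(ii), there is $\varepsilon_l>0$ such that (4.4) holds for every continuous map within uniform distance $\varepsilon_l$ of $f_l$.

*New upper bounds.* By upper semicontinuity, each point $\xi$ is the center of a closed ball $E_\xi^l$, of positive radius at most $1/l$, on which

$$\max\{\beta(\cdot,v),\kappa_{f_l}(\cdot,v)\}<\beta(\xi,v)+\frac1l\qquad\forall v\in D_l\cap V_{f_l}(\xi).\tag{4.5}$$

Since $f_l$ is steep, there is a compact set $Z_l\subset B(0,l)$ on which $V_{f_l}=Y$, such that $B(0,l)\setminus Z_l$ has measure less than $2^{-l}$. Select finitely many of the balls, centered in $Z_l$, whose interiors cover $Z_l$. Let $O_l$ be the union of these interiors. Select finitely many more, so that the interiors of all selected balls cover $B(0,l)$.

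To obtain $\mathcal P_l$, add the triples $(E_\xi^l,\,v,\,\beta(\xi,v)+1/l)$ for the selected balls and the vectors in (4.5). This completes stage $l$.

*The limit.* The maps $f_l$ converge uniformly to a continuous map $f$, and $\sup\|f-f_l\|\le\varepsilon_l$. Each $f_l$ is the composition of $f_0$ with a map of Lipschitz constant at most $\prod_k(1+2^{-k})<3$. So $f$ is Hölder of order $\alpha$ if $f_0$ is.

Suppose that $\beta(x,v)>c$, where $v\in D$ and $c>0$ is rational. By (4.4) and the choice of $\varepsilon_l$, we have $\sup_U\kappa_f(\cdot,v)>c$ for every rational open ball $U$ containing $x$. Upper semicontinuity gives $\kappa_f(x,v)\ge c$. Hence $\kappa_f\ge\beta$ everywhere.

On the other hand, (4.3) and Proposition 2.2(ii) give

$$\kappa_f(\cdot,v)\le c\ \text{ on }\operatorname{int}E\qquad\forall(E,v,c)\in\textstyle\bigcup_l\mathcal P_l.\tag{4.6}$$

Fix $x$. For each $l\ge|x|$, choose a ball selected at stage $l$ whose interior contains $x$. Let $\xi_l$ be its center and put $H_l=V_{f_l}(\xi_l)$. If $x$ lies in infinitely many $O_l$, use only those $l$ and choose the balls so that $H_l=Y$.

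Pass to a subsequence along which each $v\in D$ is either eventually in $H_l$ or eventually outside it. Let $H^0$ be the set of vectors of the first kind. It is closed under addition and under multiplication by positive rationals, and $H^0\cup(-H^0)=D$. Its closure $H(x)$ is therefore a half-space or $Y$. For $v\in H^0$, (4.6) and $\xi_l\to x$ give

$$\kappa_f(x,v)\le\limsup_l\big(\beta(\xi_l,v)+1/l\big)\le\beta(x,v).$$

By continuity in $v$, this proves (i).

Finally, $H(x)=Y$ on the $G_\delta$ set $\bigcap_k\bigcup_{l\ge k}O_l$. By the Borel–Cantelli lemma this set has full measure, so it is also dense. This proves (ii). ∎

A field $K$ of closed convex cones in $Y$ is *measurable* if $x\mapsto\operatorname{dist}(v,K(x))$ is measurable for every $v\in Y$.

**Corollary 4.3.** *Let $n\ge3$. For every measurable field $K$ of closed convex cones in $Y$, there is a continuous map $f:\mathbb R^n\to Y$ such that*

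$$\operatorname{Vert}\big(C_{\operatorname{gph}f}(x,f(x))\big)=\{0\}\times K(x)\quad\text{for almost every } x.$$

*If $\dim Y<\infty$, then $f$ can be chosen Hölder as in Theorem 4.1. The statement is false for $n=1$, and it is false for $n=2$ when $\dim Y\ge2$.*

*Proof.* Apply Lusin's theorem to the functions $\operatorname{dist}(v,K(\cdot))$, $v\in D$. We obtain compact sets $S_1,S_2,\dots$, covering almost all of $\mathbb R^n$, on each of which all these functions are continuous. The same then holds for every $v\in Y$. The function

$$\beta(x,v)=\sum_{k\ge1}2^{-k}\,\mathbf 1_{S_k}(x)\operatorname{dist}(v,K(x))$$

is a gauge, and its zero set is $K(x)$ for $x\in\bigcup_kS_k$. Apply Theorem 4.1. The last assertion follows from Theorem 2.5(i) with $K\equiv Y$. ∎

**Corollary 4.4.** *Let $n\ge3$ and $\dim Y<\infty$. A set $S\subset\mathbb R^n$ is the set of points at which (1.1) holds for some continuous map $f:\mathbb R^n\to Y$ if and only if $S$ is an $F_\sigma$ set. In that case $f$ can be chosen Hölder as in Theorem 4.1, with $V_f(x)$ containing a half-space for every $x\notin S$.*

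*Proof.* Formula (1.1) holds exactly where the upper semicontinuous function $\min_{\|v\|=1}\kappa_f(\cdot,v)$ is positive. This is an $F_\sigma$ set. Conversely, let $S=\bigcup_{k\ge1}S_k$ with $S_k$ closed, and apply (4.1) to the gauge $\beta(x,v)=\|v\|\sum_k2^{-k}\mathbf 1_{S_k}(x)$. ∎

The half-spaces in Theorem 4.1 cannot be omitted.

**Example 4.5.** Take $\beta=0$, so that $K\equiv Y$. By Proposition 2.2(iv), for every continuous $f$ and every nonzero $q\in Y^*$, the inclusion $V_f(x)\subset\{q\le0\}$ holds on a dense set. So the equality $V_f=K$ cannot hold on any nonempty open set. For the map given by Theorem 4.1, every half-space of $Y$ occurs as $V_f(x)$ on a dense set of points, and $V_f(x)=Y$ at all remaining points.

**Remark 4.6.** For fixed $m$, the bound $\alpha(n,m)$ tends to $1$ as $n\to\infty$. For fixed $n$, the order must tend to zero as $m$ grows. Indeed, for $n=3$ and $K\equiv\mathbb R^m$ with $m\ge2$, Theorem 2.5(ii) forces $\alpha\le2/(m-1)$, while Theorem 4.1 provides every $\alpha<1/(4m+4)$. We do not claim that $\alpha(n,m)$ is optimal. The realization problem for $n=2$ and $\dim Y=1$ is not treated here.
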